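# Tight Sample and Communication Bounds for Federated Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of federated Q-learning, in which $K$ agents run Q-learning on their own samples and occasionally average their tables. Let $H=(1-\gamma)^{-1}$ be the effective horizon. Suppose that each agent draws $N$ samples per state–action pair, that there are $R$ averaging rounds, and that the agents' transition kernels lie within total variation $\kappa$ of their mean. We prove that a constant step size gives sup-norm error

$$
\widetilde O\left(H^2\sqrt{\frac{1/K+\theta}{N}}+\frac{H^3}{N}+\theta\min\Big\{\kappa H^2,\sqrt{\kappa KH^3}\Big\}\right),
\qquad \theta=\min\Big\{1,\frac HR\Big\},
$$

with high probability. Our lower bound covers every deterministic sequence of step sizes and communication times. It shows that, up to logarithmic factors, no schedule beats the better of this rate and the rate obtained by averaging after every update. With a common environment, one sample per update, and small $\varepsilon$, the sample complexity is therefore $\widetilde\Theta(H^4/(K\varepsilon^2))$, and attaining it takes $\widetilde\Theta(KH)$ rounds. The previous guarantee was $\widetilde O(H^5/(K\varepsilon^2))$ samples with $\widetilde O(H\max\{H,K\})$ rounds. The quartic upper bound extends to Markov trajectories that cover the state–action space only collectively, and it requires no importance weighting.

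## 1 Introduction

Federated Q-learning lets $K$ agents learn one action-value function without pooling their data. Each agent updates its own table, and from time to time all tables are replaced by their average. The method has two costs: the samples drawn by each agent and the number of averaging rounds.

For one agent, accuracy $\varepsilon$ takes $\widetilde\Theta(H^4/\varepsilon^2)$ samples per state–action pair (Li et al., 2024). For $K$ agents, Woo et al. (2023) proved that

$$
\widetilde O\Big(\frac{H^5}{K\varepsilon^2}\Big)\ \text{samples and }\ \widetilde O\big(H\max\{H,K\}\big)\ \text{rounds}
$$

suffice, and left the horizon dependence open. Their bound improves on a single agent only when $K>H$. In the other direction, Salgia and Chi (2024) showed that about $H$ rounds are needed for any speedup. These results determine neither cost.

We determine both. With a common environment, one sample per update, and $\varepsilon\lesssim H/K$, the sample complexity with $R$ rounds is

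$$
\widetilde\Theta\left(\frac{H^4}{\varepsilon^2}\Big(\frac1K+\min\Big\{1,\frac HR\Big\}\Big)\right). \tag{1}
$$

Thus the speedup begins at about $H$ rounds, grows linearly in $R$, and is complete at about $KH$ rounds. A constant step with periodic averaging attains (1), and no other schedule improves on it.

The general result also allows minibatches and different environments. Heterogeneity contributes the error $\min\{1,H/R\}\cdot\min\{\kappa H^2,\sqrt{\kappa KH^3}\}$. For unrelated environments and $R\ge H$, this is $H^{5/2}/R$ with two agents and $H^3/R$ with $H$ or more agents.

These costs arise because each agent takes a maximum before its table is averaged. Fluctuations private to an agent then become a positive bias, which averaging does not remove. Both of our bounds compare the iterates with deterministic envelopes. For the upper bound, the envelopes are explicit quadratic functions of $Q^*$. For the lower bound, we construct an envelope that rises away from $Q^*$ and that the iterates must stay above.

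### 1.1 Related work

Khodadadian et al. (2022) proved a linear speedup for federated Q-learning under Markovian sampling. Woo et al. (2023) reduced its horizon dependence to $H^5$. Their guarantee for equal-weight averaging requires every agent to cover every pair. They introduced importance-weighted averaging to handle collective coverage. Theorem 3.3 obtains $H^4$ under collective coverage with equal weights. Jiao et al. (2026) study the average-reward problem.

The family of algorithms studied here, including the batch size, is that of Salgia and Chi (2024). Their lower bound concerns constant and rescaled linear steps and rules out a speedup below roughly $H$ rounds. Ours covers all schedules and gives the dependence on $K$ and $R$ above that threshold. They also give a variance-reduced algorithm outside this family that has cubic horizon dependence. Maity and Mitra (2026) and Maity et al. (2026) develop other modified algorithms.

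For different environments, we use the averaged MDP of Jin et al. (2022) as the target. Wang et al. (2024) showed that an error of order $1/R$ is unavoidable there for a range of step sizes, without matching horizon dependence. Woodworth et al. (2020) and Glasgow et al. (2022) study the corresponding questions for local stochastic gradient descent.

### 1.2 Relation to single-agent analyses

Wainwright (2019) analyzes Q-learning through monotone comparison. Our upper bound uses two devices from Peng (2026): comparison with fixed envelopes, which reduces concentration to fixed targets, and the function $2Hz-z^2$ as a bound on accumulated variance. The envelopes in that work are perturbed Bellman fixed points. We build the quadratic function directly into the envelope. The result is a Lipschitz function of $Q^*$, so its variance and drift under each agent's kernel are controlled by quantities of the averaged MDP.

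Tied optimal actions drive the lower bounds of Li et al. (2024) and Salgia and Chi (2024), and they drive ours. The new ingredients are a combinatorial bound on the sample weights of an arbitrary schedule and a rising envelope on a random-walk MDP. Appendix C uses the virtual average familiar from local gradient methods (Stich, 2019).

**Table 1.** Bounds up to logarithmic factors for a common environment, one sample per update, and small $\varepsilon$. Synchronous counts are per agent and pair. Markovian counts are transitions per agent, and $\mu$ is the smallest average stationary probability.

| Result | Bound |
|---|---|
| Synchronous, Woo et al. (2023) | $H^5/(K\varepsilon^2)$ samples and $H\max\{H,K\}$ rounds suffice |
| Synchronous, Salgia and Chi (2024) | Any speedup needs $H$ rounds |
| Synchronous, this paper | $H^4/(K\varepsilon^2)$ samples, attained with $KH$ rounds; both are tight |
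| Markovian, importance weights, Woo et al. (2023) | $H^5/(K\mu\varepsilon^2)$ transitions suffice |
| Markovian, equal weights, this paper | $H^4/(K\mu\varepsilon^2)$ transitions suffice |

**Organization.** Section 2 defines the algorithm, and Section 3 states the upper bounds. Sections 4 and 5 treat the envelopes and the sample weights. Section 6 proves the lower bounds, and Section 7 discusses what remains open. The appendices complete the upper-bound proofs.

## 2 Problem Formulation

Let $\mathcal X$ be a finite set of $d$ state–action pairs, with reward $r:\mathcal X\to[0,1]$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. Agent $k\in\{1,\dots,K\}$ has transition kernel $P_k$. Put $P=K^{-1}\sum_kP_k$ and assume

$$
\mathrm{TV}\big(P_k(\cdot\mid x),P(\cdot\mid x)\big)\le\kappa\le1\qquad\text{for all }k,x.
$$

We take $\kappa=0$ when $K=1$. The target is the solution of $Q^*=r+\gamma PV^*$, where $V^*(s)=\max_aQ^*(s,a)$.

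Fix a batch size $B$, a number of steps $T$, and a number of rounds $R\le T$. Write $N=BT$. A *schedule* consists of deterministic steps $\eta_0,\dots,\eta_{T-1}\in[0,1]$ and a set $\mathcal C\subseteq\{1,\dots,T\}$ with $T\in\mathcal C$ and $|\mathcal C|\le R$.

All agents start from the same $Q_0\in[0,H]^d$. At step $t$, agent $k$ draws fresh independent successors $S_1,\dots,S_B\sim P_k(\cdot\mid x)$ for each $x$ and computes

$$
Q^k_{t+1}(x)=(1-\eta_t)Q^k_t(x)+\eta_t\Big[r(x)+\frac\gamma B\sum_{i=1}^BV^k_t(S_i)\Big],\qquad V^k_t(s)=\max_aQ^k_t(s,a).
$$

If $t+1\in\mathcal C$, every $Q^k_{t+1}$ is then replaced by the average over agents. The output is the common table $Q_T$. All entries remain in $[0,H]$, so the error never exceeds $H$.

Let $\rho(t)$ be the largest element of $\{0\}\cup\mathcal C$ that is at most $t$, and put

$$
\pi_t=\prod_{i<t}(1-\eta_i),\qquad w_{j,t}=\eta_j\prod_{j<i<t}(1-\eta_i).
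$$

Index the samples at $x$ by $u$, which specifies a step $j=j(u)$, an agent $l=l(u)$, and a position in the batch. Unrolling the recursion gives

$$
Q^k_t(x)=\pi_tQ_0(x)+\sum_{u:\,j<t}\omega^k_t(u)\big[r(x)+\gamma V^l_j(S_u(x))\big], \tag{2}
$$

where

$$
\omega^k_t(u)=
\begin{cases}
w_{j,t}/(KB),& j<\rho(t),\\
w_{j,t}\mathbf 1\{l=k\}/B,& j\ge\rho(t).
\end{cases}
$$

We call the samples with $j\ge\rho(t)$ and $l=k$ *private*. For deterministic functions $f_j$,

$$
\mathbb E\sum_u\omega^k_t(u)f_j(S_u(x))
=\sum_{j<t}w_{j,t}Pf_j(x)+\sum_{\rho(t)\le j<t}w_{j,t}(P_k-P)f_j(x). \tag{3}
$$

The letters $c,C$ denote positive universal constants, whose values may change between occurrences. A tilde hides logarithmic factors in the parameters, $d$, and the confidence level.

## 3 Main Results

Define

$$
\theta=\min\{1,H/R\},\qquad \Delta=\min\{\kappa H,\sqrt{\kappa KH}\},
$$

$$
\Psi=H^2\sqrt{\frac{1/K+\theta}{N}}+\frac{H^3}{N}+\theta H\Delta,
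\qquad
\Psi_0=\frac{H^2}{\sqrt{KBR}}.
$$

### 3.1 Periodic averaging with a constant step

**Theorem 3.1 (Constant step).** Let $\eta_t=\eta\in(0,1]$, and suppose consecutive elements of $\{0\}\cup\mathcal C$ differ by at most $\tau$. Put $\lambda=\min\{1,\eta(\tau-1)\}$. Let $\bar\omega=\eta/B$ if $\tau\ge2$ and $\bar\omega=\eta/(KB)$ if $\tau=1$. For $\delta\in(0,1)$ and $L\ge\log(2dKT/\delta)$, with probability at least $1-\delta$,

$$
\|Q_T-Q^*\|_\infty\le
6\sqrt{\frac{\eta H^3L}{B}\Big(\frac1K+\lambda\Big)}+8\bar\omega H^2L+6\lambda H\Delta+He^{-\eta T/H}.
$$

**Corollary 3.2 (Two schedules).** Let $L=\log(4dHKN/\delta)$. Each of the following bounds holds with probability at least $1-\delta$.

1. If $T\ge HL$, take $\eta=HL/T$ and average every $\lceil T/R\rceil$ steps and at time $T$. The error is at most $9L^2\Psi$.
2. If $R\ge HL$, take $\eta_t=HL/R$ in the last $R$ steps and $\eta_t=0$ before them. Average after each of the last $R$ steps. The error is at most $15L^2\Psi_0$.

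Both results are proved in Appendix B. Theorem 6.4 gives the matching lower bound.

**Proof overview.** In (2), we replace the random value functions by a fixed envelope. What remains is a weighted sum of independent variables. Its variance gives the first term of $\Psi$, its largest summand gives the second, and its mean gives the third. The lower bound shows that the maximum over actions can convert each of these quantities into bias.

### 3.2 Markov trajectories with collective coverage

Suppose now that $P_k=P$ for all $k$. Each agent follows its own stationary behavior policy, and the trajectories $X^k_t=(S^k_t,A^k_t)$ are independent. At step $t$, agent $k$ updates only $X^k_t$, using the target $r(X^k_t)+\gamma V^k_t(S^k_{t+1})$. The averaging rule is unchanged.

Assume that chain $k$ has a stationary law $\mu_k$ and that, from every reachable pair, it is within total variation $1/4$ of $\mu_k$ after $t_{\rm mix}$ steps. We require only

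$$
\mu=\min_x\frac1K\sum_k\mu_k(x)>0.
$$

An individual agent may never visit some pairs.

**Theorem 3.3 (Markovian sampling).** Let $L=\log\big(16dHKT^2/(\delta\mu)\big)$ and suppose

$$
R\ge\frac{CHL}{\mu},\qquad T\ge CHL^2t_{\rm mix}\Big(1+\frac L{K\mu}\Big).
$$

Take $\eta=96HL/(\mu T)$ and average every $\lceil T/R\rceil$ steps and at time $T$. With probability at least $1-\delta$,

$$
\|Q_T-Q^*\|_\infty\le CL^2\left(H^2\sqrt{\frac{1/K+H/(\mu R)}{\mu T}}+\frac{H^3}{\mu T}\right).
$$

With $\widetilde O(KH/\mu)$ rounds, the leading transition count as $\varepsilon\to0$ is therefore $\widetilde O(H^4/(K\mu\varepsilon^2))$. The proof is in Appendix C.

## 4 Explicit Quadratic Envelopes

Let $\sigma^2(x)$ be the variance of $V^*$ under $P(\cdot\mid x)$, and put $\zeta=1+\sigma^2/H$. For $0\le b\le1/2$, define

$$
\phi_\pm(z)=z\pm b\Big(H+2z-\frac{z^2}H\Big),
$$

$$
Q^\pm=\phi_\pm(Q^*),\qquad V^\pm=\phi_\pm(V^*),\qquad m^\pm=r+\gamma PV^\pm.
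$$

**Lemma 4.1 (Slack of the envelopes).** The maps $\phi_\pm$ are nondecreasing and $2$-Lipschitz on $[0,H]$. Moreover, $\|Q^\pm-Q^*\|_\infty\le2bH$, $m^-\le Q^*\le m^+$, and

$$
m^++\gamma b\zeta\le Q^+,\qquad m^--\gamma b\zeta\ge Q^-. \tag{4}
$$

*Proof.* On $[0,H]$, the function $F(z)=2z-z^2/H$ is concave, with $F(0)=0$, $0\le F\le H$, and $0\le F'\le2$. This gives every assertion except (4). Since $\gamma PV^*\le Q^*\le H$,

$$
F(Q^*)\ge F(\gamma PV^*)\ge\gamma F(PV^*)=\gamma PF(V^*)+\gamma\sigma^2/H.
$$

Hence $\pm(Q^\pm-m^\pm)=b[1+F(Q^*)-\gamma PF(V^*)]\ge\gamma b\zeta$. ∎

The next lemma is pathwise, so it also applies to the random weights that arise under Markovian sampling.

**Lemma 4.2 (Comparison).** Suppose each $Q^k_t(x)$ has an expansion of the form (2), with nonnegative weights $\pi,\omega(u)$ that sum to one. The weights may depend on $k,t,x$ and the sample path. Define recursively

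$$
e^k_t(x)=\pi H+\gamma\sum_u\omega(u)\bar e_{j(u)},\qquad \bar e_t=\max_{k,x}e^k_t(x).
$$

Suppose that, for all $k,x$, all $t\le T$, and both signs,

$$
\pm D^\pm\le b\zeta(x),\qquad\text{where } D^\pm=\sum_u\omega(u)\big[V^\pm(S_u(x))-PV^\pm(x)\big]. \tag{5}
$$

Then $\|Q^k_t-Q^*\|_\infty\le2bH+\bar e_t$ for all $k$ and $t\le T$.

*Proof.* We show by induction that $Q^--\bar e_t\le Q^k_t\le Q^++\bar e_t$. If this holds before time $t$, monotonicity of $\phi_\pm$ gives $V^--\bar e_j\le V^l_j\le V^++\bar e_j$ for $j<t$. Substituting into the expansion and using (4) and (5),

$$
Q^k_t(x)\le m^+(x)+\gamma D^++\pi\big(Q_0(x)-m^+(x)\big)+\gamma\sum_u\omega(u)\bar e_{j(u)}
\le Q^+(x)+e^k_t(x).
$$

Here we used $Q_0-m^+\le H$. The lower inequality follows in the same way from $Q_0-m^-\ge-H$. At $t=0$ the sums are empty, and the same calculation applies. ∎

**Lemma 4.3 (Moments under one agent's kernel).** Fix $x$ and $f\in\{V^+,V^-\}$. Let $s_k^2=\mathbb E_{S\sim P_k(\cdot\mid x)}(f(S)-Pf(x))^2$. Then, at $x$,

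$$
\frac1K\sum_ks_k^2\le4\sigma^2,\qquad s_k^2\le4H\zeta(1+\Delta),\qquad |(P_k-P)f|\le2\zeta\Delta.
$$

*Proof.* The average of the $s_k^2$ is the variance of $f$ under $P$. It is at most $4\sigma^2$ because $\phi_\pm$ is $2$-Lipschitz. In particular, $s_k^2\le4K\sigma^2$.

The range of $f$ has length at most $2H$, so the total-variation assumption also gives $s_k^2\le4\sigma^2+4\kappa H^2$. The second claim follows from $\sigma^2\le H\zeta$, $\zeta\ge1$, and $\min\{K,\kappa H\}\le\Delta$.

For the third, total variation gives $|(P_k-P)f|\le2\kappa H$. Cauchy–Schwarz with respect to the measure $|P_k-P|\le P_k+P$ gives

$$
|(P_k-P)f|^2\le2\kappa(s_k^2+4\sigma^2)\le16\kappa K\sigma^2.
$$

Now use $2\sigma\le\sqrt H\,\zeta$. ∎

**Zero-sum games.** The upper bounds also hold for minimax Q-learning (Littman, 1994), where the maximum is replaced by the value of a matrix game. The value is monotone and commutes with constant shifts. The only further facts needed in Lemma 4.2 are $\operatorname{val}Q^+\le V^+$ and $\operatorname{val}Q^-\ge V^-$. For the first, fix the minimizer's optimal strategy for $Q^*$ and apply Jensen's inequality to the concave nondecreasing map $\phi_+$. For the second, fix the maximizer's optimal strategy and use convexity of $\phi_-$.

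## 5 Sample Weights of an Arbitrary Schedule

In this section and the next, $H\ge48$. The *mass* of a set $U$ of times is $\eta(U)=\sum_{t\in U}\eta_t$.

Fix a schedule of total mass at least $H/4$. Let $t_0$ be the largest time for which $W=\{t_0,\dots,T-1\}$ has mass $\Lambda\ge H/4$. Then $12\le\Lambda\le H/2$. Call $U\subseteq W$ *heavy* if $\eta(U)\ge H/128$.

**Lemma 5.1 (Blocks).** Let $0<\lambda\le1$. Suppose $W$ is partitioned into at most $\Lambda/(12\lambda)$ intervals. Let $M\subseteq W$ be a set of marked times with $\eta(M)\ge\Lambda/2$ and $\eta_t\le\lambda$ on $M$. There is a heavy set $U$ such that each $t\in U$ has a time $s<t$ in the same interval with

$$
\lambda\le\eta(M\cap[s,t))\le3\lambda,\qquad \eta([s,t))\le64\lambda,\qquad t-s\le256\lambda T/H.
$$

*Proof.* Scan each interval from left to right, closing a block as soon as its marked mass reaches $3\lambda$. A closed block has marked mass below $4\lambda$. The unclosed remainders have total marked mass at most $\Lambda/4$. Hence the number $J$ of closed blocks is at least $\Lambda/(16\lambda)$.

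At most $J/4$ blocks have mass above $4\Lambda/J$, and at most $J/4$ have length above $4T/J$. Discard these. Each remaining block has mass at most $64\lambda$ and length at most $256\lambda T/H$.

For a remaining block with first time $s$, put in $U$ all its times $t$ with $\eta(M\cap[s,t))\ge\lambda$. The other times in the block have marked mass below $2\lambda$, so the block contributes at least $\lambda$ to $\eta(U)$. Thus $\eta(U)\ge\lambda J/2\ge H/128$. ∎

For $t\in W$, let $\|\omega_t\|_2$ and $\|\omega_t\|_\infty$ be the norms of $\omega^k_t$ restricted to samples with $j\ge t_0$. Let $\alpha_t$ be the total weight of the private samples among them. None of these quantities depends on $k$.

**Proposition 5.2 (Unavoidable weights).** There is a heavy set on which $\|\omega_t\|_2^2\ge cH/(KN)$. In addition, at least one of the following holds.

- **(a)** There is a heavy set on which $\alpha_t\ge c\theta$, $\ \|\omega_t\|_2^2\ge c\theta H/N$, and $\|\omega_t\|_\infty\ge cH/N$.
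- **(b)** There is a heavy set on which $\|\omega_t\|_2^2\ge cH/(KBR)$.

If $R\le H/48$, then (a) holds.

*Proof.* We use

$$
\sum_{s\le j<t}w_{j,t}=1-\prod_{s\le j<t}(1-\eta_j)\ge1-e^{-\eta([s,t))},
\qquad
\|\omega_t\|_2^2\ge\frac1{KB}\sum_{t_0\le j<t}w_{j,t}^2. \tag{6}
$$

First apply Lemma 5.1 with $\lambda=1$, one interval, and $M=W$. For $t\in U$, at most $256T/H$ of the weights $w_{j,t}$ together carry weight at least $1/2$. Cauchy–Schwarz and (6) give the first claim.

Next put $\lambda=1$ if $R\le H/48$, and $\lambda=H/(96R)<1/2$ otherwise. In both cases, $\lambda\ge\theta/96$ and $R\le\Lambda/(12\lambda)$.

Suppose the times in $W$ with $\eta_t\le\lambda$ have mass at least $\Lambda/2$. This always holds when $\lambda=1$. Mark these times, and partition $W$ into the level sets of $\rho$, of which there are at most $R$. For $t$ in the resulting heavy set, $s\ge\rho(t)$. Thus at most $256\lambda N/H$ private samples together carry weight at least $1-e^{-\lambda}\ge\lambda/2$. This proves (a).

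Otherwise $\lambda<1/2$, and the times with $\eta_t>\lambda$ have mass at least $\Lambda/2$. Mark these instead, and apply Lemma 5.1 with parameter $1$ and one interval. For $t\in U$, the interval $[s,t)$ has mass at most $64$ and marked mass between $1$ and $3$. It therefore contains at most $3/\lambda$ marked times.

Each unmarked step is at most $1/2$, so the product of $1-\eta_i$ over the unmarked times in $[s,t)$ is at least $e^{-128}$. Telescoping over the marked times alone gives

$$
\sum_{j\in M\cap[s,t)}w_{j,t}\ge e^{-128}(1-e^{-1}).
$$

Cauchy–Schwarz gives $\sum_{s\le j<t}w_{j,t}^2\ge c\lambda$, and (6) proves (b). ∎

## 6 Lower Bounds and Their Scope

The initial table is now any constant table, for example zero. It is convenient to construct instances with rewards $r'\in[-1,1]$ and zero initialization.

To convert them, use the reward $(1+r')/2$. From any constant initialization, its iterates equal half the original iterates plus a constant that depends only on time. Its sup-norm error is therefore at least one quarter of the *oscillation* of the original error, meaning the largest entry minus the smallest. It suffices to bound that oscillation from below.

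### 6.1 Ladders and a rising envelope

A *ladder* has states $i\in\{-n,\dots,n\}$ and reward $i/n$ for every action at $i$. The states $\pm n$ are absorbing. Each interior state has a *rest* action, under which every agent stays in place.

Under each other action, an agent moves up by one, moves down by one, or stays. Averaged over agents, the up and down probabilities both equal $p$, where $p\le n^2/H$. The position is a martingale under $P$, so $Q^*(i,a)=Hi/n$ for every action.

At the endpoints, $Q^k_t(\pm n)=\pm h_t$, where

$$
h_t=H\Big(1-\prod_{j<t}(1-\eta_j/H)\Big)=\sum_{j<t}w_{j,t}(1+\gamma h_j).
$$

If $h_T\le7H/8$, the error has oscillation at least $H/4$. This includes every schedule with $T\le H/2$, because $h_T\le\sum_t\eta_t$.

In Sections 6.1 and 6.2, assume instead that $h_T>7H/8$. Then Section 5 applies. Since $\prod_{t\in W}(1-\eta_t/H)\ge1/2$, we also have

$$
h_t\ge3H/4\qquad\text{for }t\ge t_0. \tag{7}
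$$

Put

$$
\psi(i)=\cos\frac{\pi i}{2n},\qquad \beta=1-2p\Big(1-\cos\frac\pi{2n}\Big)\in[1-3/H,\,1].
$$

Every moving action satisfies $P\psi(i,a)=\beta\psi(i)$. Given a heavy set $U$ and a *gain* $g\in[0,1/8]$, define

$$
z_0=0,\qquad v_t=z_t+g\mathbf 1\{t\in U\},\qquad z_{t+1}=(1-\eta_t)z_t+\eta_t\gamma\beta v_t,
$$

$$
f_t(i)=h_t\frac in+v_t\psi(i),\qquad \bar f_t(i)=h_t\frac in+z_t\psi(i).
$$

Before $t_0$ we have $v_t=0$. Afterward, $v_t\le g(\Lambda+1)\le H/8$. Thus, at all times,

$$
0\le v_t\le h_t/6,\qquad f_t(i+1)-f_t(i)\ge\frac{h_t}{2n}. \tag{8}
$$

Since $1-\gamma\beta\le4/H$,

$$
z_T\ge\gamma\beta\,g\,\eta(U)\prod_{t\in W}(1-4\eta_t/H)\ge cgH. \tag{9}
$$

Replace the value functions in (2) by this envelope:

$$
Y^k_t(i,a)=\sum_u\omega^k_t(u)\Big[\frac in+\gamma f_j(S_u(i,a))\Big].
$$

For fixed $k,t,i$, these variables are independent across actions. Because $z_t=\gamma\beta\sum_jw_{j,t}v_j$, the rest action satisfies $Y^k_t(i,\mathrm{rest})\ge\bar f_t(i)$. For a moving action, (3) gives

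$$
\mathbb EY^k_t(i,a)=\bar f_t(i)+\gamma\sum_{\rho(t)\le j<t}w_{j,t}(P_k-P)f_j(i,a). \tag{10}
$$

**Lemma 6.1 (Rising envelope).** Suppose that

$$
\max_aY^k_t(i,a)\ge\bar f_t(i)+g\qquad\text{for all }t\in U,\ \text{all }k,\ \text{and all }|i|<n. \tag{11}
$$

Then $Q_T-Q^*$ has oscillation at least $cgH$.

*Proof.* We show by induction that $V^k_t\ge f_t$. Equality holds at the endpoints. If the claim holds before time $t$, then (2) gives $Q^k_t\ge Y^k_t$ at interior states. For $t\notin U$, the rest action gives $V^k_t\ge\bar f_t=f_t$. For $t\in U$, use (11) and $\psi\le1$.

It follows that $Q_T(0,\mathrm{rest})\ge z_T$, while $Q^*(0,\mathrm{rest})=0$. The error at state $n$ is $h_T-H\le0$. Now apply (9). ∎

### 6.2 Gains from noise and from heterogeneity

The *noise ladder* has $n=1$, $p=1/H$, identical agents, and $\lceil CH\log(2KT/\delta)\rceil$ identical moving actions.

**Lemma 6.2 (Noise).** On the noise ladder, (11) holds with probability at least $1-\delta$ whenever

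$$
g\le c\min_{t\in U}\big(\sqrt H\|\omega_t\|_2+H\|\omega_t\|_\infty\big).
$$

*Proof.* Fix $k$, $t\in U$, and a moving action. By (10), $X=Y^k_t(0,a)-\bar f_t(0)$ is the sum of the independent centered variables

$$
\xi_u=\gamma\omega^k_t(u)\big(f_j(S_u)-\beta v_j\big).
$$

Put $b_u=\gamma\omega^k_t(u)h_j$. By (8), $|\xi_u|\le2b_u$ and $\mathbb P(\xi_u\ge b_u/2)\ge1/H$. Let $\Sigma^2=\operatorname{Var}X$ and $b_*=\max_ub_u$. Then (7) gives

$$
\Sigma\ge c\sqrt H\|\omega_t\|_2,\qquad b_*\ge cH\|\omega_t\|_\infty.
$$

If $\Sigma\ge b_*/8$, then $\mathbb EX^4\le3\Sigma^4+4b_*^2\Sigma^2\le259\Sigma^4$. Lemma A.1 shows that $X\ge c(\Sigma+b_*)$ with constant probability.

If $\Sigma<b_*/8$, choose $u$ with $b_u=b_*$. With probability at least $1/H$, we have $\xi_u\ge b_*/2$. Independently, Chebyshev's inequality shows that the other summands total at least $-b_*/4$ with probability at least $3/4$.

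In both cases, $\mathbb P(X\ge g)\ge c/H$. Independence across actions and a union bound over $k$ and $t$ finish the proof. ∎

For $K\ge2$ and $\kappa>0$, the *drift ladder* has $n=\lceil\sqrt{\kappa H/K}\,\rceil$. Put $q=\kappa/2$. At each interior state, every agent owns $\lceil C\kappa^{-1}\log(2nKT/\delta)\rceil$ actions. Under an action owned by $k$:

- agent $k$ moves up with probability $q$;
- agent $k+1$, taken modulo $K$, moves down with probability $q$;
- in all other cases, the state does not change.

Thus $p=q/K\le n^2/H$, and each kernel is within total variation $q$ of the average.

**Lemma 6.3 (Heterogeneity).** On the drift ladder, (11) holds with probability at least $1-\delta$ whenever $g\le c\Delta\min_{t\in U}\alpha_t$.

*Proof.* For an action $a$ owned by $k$, (8) gives

$$
(P_k-P)f_j(i,a)=q\big(f_j(i+1)-f_j(i)\big)+(1-\beta)v_j\psi(i)\ge\frac{qh_j}{2n}\ge0.
$$

The choice of $n$ ensures $\kappa H/n\ge\Delta/2$. By (7) and (10),

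$$
\mathbb EY^k_t(i,a)\ge\bar f_t(i)+c\Delta\alpha_t.
$$

The variable $X=Y^k_t(i,a)-\mathbb EY^k_t(i,a)$ is a linear combination of independent centered Bernoulli$(q)$ variables, with $q\le1/2$. Hence $\mathbb EX^4\le(3+2/q)(\mathbb EX^2)^2$, and Lemma A.1 gives $\mathbb P(X\ge0)\ge c\kappa$. Use independence across the actions owned by $k$, followed by a union bound over $i,k,t$. ∎

### 6.3 The combined bound and its consequences

**Theorem 6.4 (Lower bound for every schedule).** Fix $H\ge48$, the parameters $K,B,T,\kappa$, and $\delta\in(0,1)$. There is an instance with $d\le CHKN\log(HKN/\delta)$ that has the following property. For every $R$, every schedule, and every constant initialization, with probability at least $1-\delta$,

$$
\|Q_T-Q^*\|_\infty\ge
\begin{cases}
c\min\{H,\Psi\},& R\le H/48,\\
c\min\{H,\Psi,\Psi_0\},& R>H/48.
\end{cases}
$$

If $T\le H/2$, the error is at least $cH$.

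*Proof.* Take the noise ladder. If $\kappa\ge H/N$, add a disjoint copy of the drift ladder. This instance has the stated size and does not depend on the schedule. When the drift ladder is omitted, $\theta H\Delta\le\kappa H^2\le H^3/N$, so the third term of $\Psi$ can be ignored.

The case $h_T\le7H/8$ was settled in Section 6.1. Otherwise, take a heavy set from Proposition 5.2. Let $g$ be the smaller of $1/8$ and the gain allowed by Lemma 6.2 or Lemma 6.3. Lemma 6.1 then gives error at least $c\min\{H,Z\}$ with probability at least $1-\delta$. The available choices of $Z$ are:

- $H^2/\sqrt{KN}$ in all cases;
- $H^2\sqrt{\theta/N}$, $\ H^3/N$, and $\theta H\Delta$ in case (a);
- $\Psi_0$ in case (b).

Choose the largest available $Z$. This choice is deterministic, so no further union bound is needed. It gives $Z\ge\Psi/4$ in case (a) and $Z\ge\Psi_0$ in case (b). ∎

The first term of $\Psi$ does not require many actions.

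**Proposition 6.5 (Two actions).** For $H\ge48$, there is an instance with identical agents, two actions per state, and $O(T\sqrt H)$ states on which every schedule and constant initialization satisfy

$$
\mathbb E\|Q_T-Q^*\|_\infty\ge c\min\left\{H,\ \Psi_0,\ H^2\sqrt{\frac{1/K+\theta}N}\right\}.
$$

*Proof.* Take the ladder with $n=\lceil\sqrt H\,\rceil$, $p=1/2$, and one moving action. Add a layer index $\ell\in\{0,\dots,T\}$ to the state. Each transition lowers $\ell$ by one, and the states in layer $0$ are absorbing. The optimal values remain $Hi/n$. As before, we may assume $h_T>7H/8$.

Choose $g\le\min\{1/8,\ c\sqrt H\min_{t\in U}\|\omega_t\|_2\}$. We claim that $\mathbb EV^k_t(i,\ell)\ge f_t(i)$ whenever $\ell\ge t$. This holds at $t=0$ and at $i=\pm n$.

For the induction step, note that the estimates in layer $\ell-1$ are independent of the samples drawn at $(i,\ell)$. Conditional on those samples, the expectation of $Q^k_t((i,\ell),a)$ is therefore at least $Y^k_t(i,a)$. Jensen's inequality gives

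$$
\mathbb EV^k_t(i,\ell)\ge\mathbb E\max_aY^k_t(i,a)\ge\bar f_t(i)+\mathbb EX_+,
$$

where $X=Y^k_t(i,\mathrm{move})-\bar f_t(i)$. By (8), $X$ is a Rademacher sum with coefficients at least $\gamma\omega^k_t(u)h_j/(2n)$. Lemma A.1 and (7) give $\mathbb EX_+\ge g$ for $t\in U$. This proves the claim.

Thus $\mathbb EQ_T((0,T),\mathrm{rest})\ge z_T\ge cgH$, while the error at level $n$ is nonpositive. The bounds on $\|\omega_t\|_2$ in Proposition 5.2 finish the proof. ∎

**Corollary 6.6 (Samples against rounds).** Let $B=1$, $\kappa=0$, $H\ge48$, and $\varepsilon\le c_0H/K$ for a small universal $c_0$. Over instances of size polynomial in $H,K,1/\varepsilon$, the optimal sample complexity with at most $R$ rounds and success probability $3/4$ is given by (1).

*Proof.* We may replace $R$ by $\min\{R,T\}$. If $T\ge H^4/(K\varepsilon^2)$, then $T\ge KH^2$. The replacement then changes $1/K+\theta$ by at most a factor of two, and $H^3/T\le H^2/\sqrt{KT}$. Corollary 3.2 gives sufficiency.

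For necessity, the replacement can only increase $\theta$. Theorem 6.4 forces $\Psi\le C\varepsilon$ or $\Psi_0\le C\varepsilon$. The first gives the lower bound in (1). The second gives $T\ge R\ge cH^4/(K\varepsilon^2)\ge KH^2$ for small $c_0$. Then $\theta\le1/K$, and the same lower bound follows. ∎

The bounds also describe what happens when the batch size is free. If $R\le H/48$, the lower bound is at least $c\min\{H,\ H^2/\sqrt N+\kappa H^2\}$. One agent working alone attains this up to logarithms, since its own optimal table is within $\kappa H^2$ of $Q^*$. If $R\ge HL$, taking one batch of size $\lfloor N/R\rfloor$ per round gives error $\widetilde O(H^2/\sqrt{KN})$, which no schedule improves. In both regimes, combining local steps with averaging gives no worst-case gain over these two baselines.

Theorem 6.4 and Corollary 3.2 match within a factor $CL^2$, except when $T$ or $R$ lies between a constant multiple of $H$ and $HL$. In that range, they match after these budgets are enlarged by a logarithmic factor. The lower bounds concern the algorithms of Section 2 and are not information-theoretic. We prove no lower bound on the number of rounds under Markovian sampling.

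## 7 Discussion

Federated Q-learning has the same quartic horizon dependence as Q-learning with one agent. Its speedup is limited by the private fluctuations that enter the maximum between averaging rounds. With one sample per update, each unit of speedup costs about $H$ rounds, whatever the step sizes.

The instances that give the second and third terms of $\Psi$ may have many actions, and the size of those terms for a fixed number of actions remains open. The lower bound also does not cover data-dependent steps, server extrapolation, or control variates. For Markov trajectories, it remains to decide whether the factor $1/\mu$ in the number of rounds is necessary.

## Appendix A: Probability Inequalities

Let $X=\sum_u\xi_u$ be a sum of independent centered variables with total variance $\Sigma^2$. Then $\mathbb EX^4\le3\Sigma^4+\sum_u\mathbb E\xi_u^4$. If also $|\xi_u|\le a$, Bernstein's inequality states that

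$$
\mathbb P\Big(X>\sqrt{2\Sigma^2L}+\tfrac23aL\Big)\le e^{-L}.
$$

We also use the following standard consequence of the Paley–Zygmund inequality.

**Lemma A.1.** If $\mathbb EX=0$, $\mathbb EX^2=\Sigma^2$, and $\mathbb EX^4\le\chi\Sigma^4$ with $\chi\ge1$, then

$$
\mathbb EX_+\ge\frac\Sigma{2\sqrt\chi},\qquad \mathbb P\Big(X\ge\frac\Sigma{4\sqrt\chi}\Big)\ge\frac1{16\chi}.
$$

*Proof.* The case $\Sigma=0$ is immediate. Otherwise, Hölder's inequality gives

$$
2\mathbb EX_+=\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac\Sigma{\sqrt\chi}.
$$

Paley–Zygmund gives $\mathbb P(X_+\ge\mathbb EX_+/2)\ge(\mathbb EX_+)^2/(4\Sigma^2)$. ∎

## Appendix B: Proofs of the Synchronous Upper Bounds

*Proof of Theorem 3.1.* Set

$$
b=3\sqrt{\frac{\eta HL}B\Big(\frac1K+\lambda\Big)}+4\bar\omega HL+3\lambda\Delta.
$$

If $b>1/2$, the claimed bound exceeds $H$ and holds trivially. Otherwise, form the envelopes of Section 4 with this $b$.

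Fix $k,t,x$ and a sign. The weights $w_{j,t}$ are at most $\eta$ and sum to at most one. Those with $j\ge\rho(t)$ sum to at most $\lambda$. By (3) and Lemma 4.3, the variable in (5) satisfies

$$
|\mathbb ED^\pm|\le2\lambda\Delta\zeta,\qquad
\operatorname{Var}D^\pm\le\frac{4\eta\sigma^2}{KB}+\frac{\eta\lambda s_k^2}{B}
\le\frac{4\eta H\zeta}B\Big(\frac1K+\lambda+\lambda\Delta\Big).
$$

Its centered summands are bounded by $2H\bar\omega$. Since $\zeta\ge1$, Bernstein's inequality gives, except with probability $e^{-L}$,

$$
\pm D^\pm\le\zeta\left[2\lambda\Delta+\sqrt{\frac{8\eta HL}B\Big(\frac1K+\lambda\Big)}+\sqrt{\frac{8\eta HL\lambda\Delta}B}+\frac43\bar\omega HL\right].
$$

The third term vanishes if $\tau=1$. Otherwise, it is at most $\lambda\Delta+2\bar\omega HL$. The bracket is therefore at most $b$.

A union bound gives (5) with probability at least $1-2dKTe^{-L}\ge1-\delta$. In Lemma 4.2, the remainder satisfies $\bar e_0=H$ and $\bar e_{t+1}=(1-\eta)\bar e_t+\eta\gamma\bar e_t$. Hence $\bar e_T\le He^{-\eta T/H}$, which completes the proof. ∎

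*Proof of Corollary 3.2.* For the first schedule, $\lambda\le\min\{1,HL/R\}\le L\theta$. The four terms of Theorem 3.1 are at most

$$
6L^{3/2}H^2\sqrt{\frac{1/K+\theta}N},\qquad \frac{8L^2H^3}N,\qquad 6L\theta H\Delta,\qquad \frac1{KN}.
$$

Their sum is at most $9L^2\Psi$.

For the second schedule, apply the theorem to the last $R$ steps with $\tau=1$. The error is at most $6L\Psi_0+8L^2\Psi_0^2/H+1/(KN)$. This is at most $15L^2\Psi_0$ when $\Psi_0\le H$. When $\Psi_0>H$, the claim is trivial. ∎

## Appendix C: Proof for Markov Trajectories

*Proof of Theorem 3.3.* Put $\tau=\lceil T/R\rceil$ and $\lambda=\eta\tau$. The assumption on $R$ gives $\lambda\le192HL/(\mu R)\le1/4$. Let

$$
b=C_1\Big(\sqrt{\eta HL(1/K+\lambda)}+\eta HL\Big)
$$

for a large universal $C_1$. Since the error never exceeds $H$, we may assume $b\le1/2$. Local updates and averages are convex combinations, so Lemma 4.2 applies. It remains to verify (5) and to bound $\bar e_T$.

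**Fixed-target noise.** Fix $x$ and a sign. A visit to $x$ with successor $S'$ produces $y=V^\pm(S')-PV^\pm(x)$. Order all visits by time and then by agent. Whether a transition starts at $x$ is known before its successor is revealed. The resulting sequence $y_1,y_2,\dots$, extended by fresh draws after the last visit, is therefore i.i.d. The same holds for each agent's own sequence $y^k_1,y^k_2,\dots$. These variables are centered, bounded by $2H$, and have variance at most $4\sigma^2$.

Apply Bernstein's inequality and a union bound. Except with probability $8dKT^2e^{-L}\le\delta/2$, for every pair and sign,

$$
\Big|\sum_{i\le m}\frac\eta K\Big(1-\frac\eta K\Big)^{m-i}y_i\Big|\le a_1:=\sqrt{\frac{8\eta\sigma^2L}K}+2\eta HL
\qquad(m\le KT),
$$

$$
\Big|\sum_{m'<i\le m}\eta(1-\eta)^{m-i}y^k_i\Big|\le a_2:=\sqrt{8\eta\lambda\sigma^2L}+2\eta HL
\qquad(k\le K,\ m\le T,\ m-m'\le\tau).
$$

The sum $D^k$ in (5) for agent $k$ is obtained by running the federated recursion at $x$ from zero, with targets $y$. Process the visits one at a time. Let $\bar D=K^{-1}\sum_kD^k$, and let $D_{\max}$ be the largest value of $|\bar D|$ during the run. Averaging does not change $\bar D$.

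Each $D^k$ differs from its value at the last averaging by at most $\lambda D_{\max}+a_2$. Hence $|D^k-\bar D|\le2(\lambda D_{\max}+a_2)$. A visit by agent $k$ changes the average according to

$$
\bar D\leftarrow\Big(1-\frac\eta K\Big)\bar D+\frac\eta K\big(y-(D^k-\bar D)\big).
$$

Unrolling gives $D_{\max}\le a_1+2\lambda D_{\max}+2a_2$, so $D_{\max}\le2a_1+4a_2$. Therefore

$$
|D^k|\le D_{\max}+a_2\le2a_1+5a_2\le b\zeta,
$$

which is (5).

**Coverage.** Put

$$
\tau_0=t_{\rm mix}\lceil\log_2(2/\mu)\rceil,\qquad
J=\Big\lceil\max\Big\{\frac{16L}{K\mu},\frac8{\eta\mu\tau_0}\Big\}\Big\rceil.
$$

By submultiplicativity of total variation, each chain is within $\mu/2$ of stationarity after $\tau_0$ steps.

Fix $x$ and $s\ge\tau_0$. Consider the indicators $\mathbf 1\{X^k_{s+i\tau_0}=x\}$ for $0\le i<J$ and $k\le K$, ordered by $i$ and then $k$. Given the preceding indicators, each equals one with probability at least $(\mu_k(x)-\mu/2)_+$. These lower bounds sum to at least $JK\mu/2$. By stochastic domination and Chernoff's bound, the indicators sum to at least $JK\mu/4$, except with probability $e^{-JK\mu/16}\le e^{-L}$.

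Take a union bound over $x$ and $s\le T$, and split each window into $\tau_0$ arithmetic progressions. With probability at least $1-\delta/2$, every window of $J\tau_0$ steps in $[\tau_0,T)$ contains at least $\tau_0JK\mu/4\ge2K/\eta$ visits to every pair.

**Initialization.** The remainder $e^k_t(x)$ of Lemma 4.2 follows the federated recursion from $H$, with target $\gamma\bar e_t$. In particular, $\bar e_t$ is nonincreasing.

Fix an averaging time $t_1$. All later targets are at most $\gamma\bar e_{t_1}$. Consider a later round in which agent $k$ visits $x$ exactly $n_k$ times. Since $\eta n_k\le1$, this round multiplies $(e(x)-\gamma\bar e_{t_1})_+$ by at most

$$
\frac1K\sum_k(1-\eta)^{n_k}\le1-\frac\eta{2K}\sum_kn_k.
$$

If every pair receives $2K/\eta$ visits between $t_1$ and an averaging time $t_2$, it follows that

$$
\bar e_{t_2}\le\big(\gamma+e^{-1}(1-\gamma)\big)\bar e_{t_1}\le\Big(1-\frac1{2H}\Big)\bar e_{t_1}.
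$$

On the coverage event, there are at least $T/(J\tau_0+\tau)-2$ such contractions. The hypotheses and the choice of $\eta$ give

$$
J\tau_0+\tau\le\tau_0\Big(1+\frac{16L}{K\mu}\Big)+\frac8{\eta\mu}+\frac{2T}R\le\frac T{4HL}.
$$

Thus there are at least $2HL$ contractions, and $\bar e_T\le He^{-L}$. Lemma 4.2 bounds the error by $2bH+He^{-L}$. Substituting $\eta$ and the bound on $\lambda$ proves the theorem. ∎
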